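\documentclass[11pt]{article}

\usepackage{fullpage,times}
\usepackage{amsthm,amsfonts,amsmath,amssymb}
\usepackage[square,numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\fr}[1]{\langle #1\rangle}
\newcommand{\dz}[1]{\|#1\|_{\mathbb{Z}}}
\newcommand{\secref}[1]{Sec.~\ref{#1}}
\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}
\newcommand{\lemref}[1]{Lemma~\ref{#1}}
\newcommand{\thmref}[1]{Thm.~\ref{#1}}
\newcommand{\appref}[1]{Appendix~\ref{#1}}

\title{On the Memorization Power of ReLU Neural Networks:\\ Tight Bounds with Width Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

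\begin{abstract}
We determine, up to universal constants, how many parameters a ReLU network needs in order to memorize separated data. For $N$ points in a ball of radius $r$ in $\reals^d$, with pairwise distances at least $\delta$ and with $C$ possible labels, the worst-case number is
\[
\Theta\left(\min\left\{N,\ d+\sqrt{N\log C}+\log(r/\delta)\right\}\right).
\]
The upper bound is attained with width $2$, the smallest possible. In particular, in fixed dimension $O(\sqrt N)$ parameters suffice for binary labels, even if $r/\delta$ is as large as $2^{\sqrt N}$. The best previous bound was $O(\sqrt{N\log N})$, and it required $r/\delta$ to be polynomial in $N$. This answers a question of Vardi, Yehudai and Shamir, and goes beyond their conjecture that width $3$ is enough. The construction combines hashing with a quantitative form of Kronecker's approximation theorem. It also gives tight bounds for wide ranges of restrictions on the depth and on the bit complexity.
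\end{abstract}

\section{Introduction}

A network $F$ \emph{memorizes} the samples $(\bx_1,y_1),\dots,(\bx_N,y_N)$ if $F(\bx_i)=y_i$ for all $i$. The size needed for this task is a basic measure of expressive power. For arbitrary distinct inputs it is $\Theta(N)$ parameters \cite{sontag}, but deep networks can do much better when the inputs are bounded and separated \cite{park}.

Vardi, Yehudai and Shamir \cite{vys} showed that $O(\sqrt{N\log N})$ parameters suffice when the dimension is fixed and the number of labels and the ratio between radius and separation are polynomial in $N$. For binary labels the known lower bound is $\Omega(\sqrt N)$, and it applies even to shattering one set of our choice \cite{gj}. The extra logarithm has a natural source. The network of \cite{vys} stores the location of every input in its weights, at a cost of at least $\log N$ bits per point, whereas a label takes one bit. The recent refinement by Yang and Yang \cite{yy} stores the locations too. This leads to the following questions, the first of which was raised in \cite{vys} and the second in \cite{siegel}:

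\begin{quote}
\emph{Is memorizing every separated set more expensive, by more than a constant factor, than shattering a single set? How does the required number of parameters depend on the separation?}
\end{quote}

We settle both questions, using a construction that does not store the locations.

\begin{theorem}[informal statement]\label{thm:informal}
Any $N$ points in $\reals^d$ with norms at most $r$, pairwise distances at least $\delta$ and labels in $\{1,\dots,C\}$ can be memorized by a ReLU network of width $2$ with
\[
O\left(\min\left\{N,\ d+\sqrt{N\log C}+\log(r/\delta)\right\}\right)
\]
parameters. In the worst case, this cannot be improved by more than a universal constant factor, whatever the width and depth.
\end{theorem}

Thus, for binary labels, memorizing all separated sets and shattering one set have the same cost up to constants exactly when $d+\log(r/\delta)=O(\sqrt N)$. Table~\ref{tab:compare} compares the upper bound with earlier ones. For binary labels and polynomial $r/\delta$ it saves a factor of $\sqrt{\log N}$. For $r/\delta=2^{\sqrt N}$ the saving is polynomial, since the best earlier bound is then $O(N^{2/3})$.

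\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lcl}
\hline
 & Width & Number of parameters\\
\hline
Park, Lee, Yun and Shin \cite{park} & $3$ & $O(N^{2/3}\log C+\log R)$\\
Vardi, Yehudai and Shamir \cite{vys} & $12$ & $O(\sqrt{N/\log N}\cdot\log(NRC))$\\
Yang and Yang \cite{yy} & $O(1)$ & $O(\sqrt{N\log(NRC)})$\\
This paper (tight) & $2$ & $O(\sqrt{N\log C}+\log R)$\\
\hline
\end{tabular}
\caption{Memorization with constant width, for fixed $d$. Here $R=2r/\delta$ and $\log(NRC)\le N$.}
\label{tab:compare}
\end{table}

The construction extends to restricted networks. Suppose that $d$ and $C$ are fixed and $r/\delta$ is polynomial in $N$. With depth $O(L)$, where $L\le N^{1/2-\epsilon}$, the optimal number of parameters is $\Theta(N/(L\log N))$ (\secref{sec:depth}). With $O(B)$ bits per weight, where $B$ ranges from order $\log^2N$ to $\sqrt N$, it is $\Theta(N/B)$ (\secref{sec:bits}).

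\subsection*{Related work}

\paragraph{Memorization -- upper bounds.}
Classical constructions, such as those of \cite{baum,yun}, use at least linearly many parameters. Park et al.\ \cite{park} gave the first sub-linear bound. They project the data to a line and then compress its range, so that the separation contributes only an additive logarithm. Our first stage follows this plan. The constructions in \cite{park,vys,yy} all end with bit extraction \cite{bmm,bhlm}. Yang and Yang \cite{yy} also trade width $w$ against depth $L$, and reach $w^2L^2\log w=O(N\log(RC))$ for fixed $d$. \thmref{thm:depth} replaces $\log(RC)$ by $\log C$. For equally spaced inputs, where there are no locations to store, constant width and depth $O(\sqrt{N\log C})$ were already known to suffice \cite{bhlm,yang}.

\paragraph{Memorization -- lower bounds.}
The VC-dimension bounds of \cite{gj,bhlm} imply that $\Omega(\sqrt N)$ parameters are needed in general, and $\Omega(N/(L\log N))$ at depth $L$. For $C=N^\epsilon$, a bound of $\Omega(\sqrt{N\log N})$ appears in \cite{vys}. Siegel \cite{siegel} proved that $\Omega(N)$ parameters are needed when the separation is exponentially small in $N$. Width--depth lower bounds that depend on $\delta$ and $C$ are given in \cite{yy}. Our lower bounds adapt the counting arguments of \cite{gj,bhlm,siegel}. The main new contribution is the construction that matches them.

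\paragraph{Hashing and Diophantine approximation.}
In data structures, it is well known that a function on a set can be stored without storing the set. One writes each value as a sum of hashed table entries and solves the resulting triangular system \cite{mwhc,bloomier}. We borrow this triangular structure, along with universal hashing \cite{cw} and the idea of passing colliding keys to a smaller table \cite{bk}. Kronecker's theorem has been used to fit many values with a single weight in networks with periodic activations \cite{yarotsky,zsy}. A ReLU network pays in depth for the logarithm of that weight, so we need a sharp bound on its size. Finally, our basic width-$2$ component is a max--min string in the sense of Hanin and Sellke \cite{hs}.

\section{Preliminaries}\label{sec:prelim}

\subsubsection*{Notations}
Logarithms are in base $2$, and $[n]=\{1,\dots,n\}$. For $z\in\reals$, let $\fr{z}=z-\lfloor z\rfloor$ be its fractional part and $\dz{z}$ its distance to the nearest integer. Points are \emph{$\delta$-separated} if their pairwise distances are at least $\delta$. Unless stated otherwise, $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ hide only universal constants.

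\subsubsection*{Neural Networks}
Let $\sigma(z)=\max\{0,z\}$. A network of \emph{depth} $L$ is a composition of $L$ affine maps, with $\sigma$ applied coordinatewise after each one except the last. Its \emph{width} is the size of its largest hidden layer. Its \emph{parameters} are its non-zero weights and biases. When we compose two networks, the value passed between them is non-negative on the relevant inputs. We can therefore insert $\sigma$ between them, so the depths add and the weights are unchanged.

\subsubsection*{Bit Complexity}
A rational number has \emph{bit complexity} at most $B$ if its numerator and denominator have at most $B$ bits each. A network has bit complexity at most $B$ if all its parameters do.

\subsubsection*{Input Data Samples}
Fix integers $N,C\ge2$ and $d\ge1$, and reals $0<\delta\le r$. A dataset $(\bx_1,y_1),\dots,(\bx_N,y_N)\in\reals^d\times[C]$ is \emph{admissible} if its inputs are $\delta$-separated and have norm at most $r$. We write
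\[
R:=2r/\delta .
\]
As in \cite{vys}, we take $\delta\le1\le r$. This matters only for bit complexity, since the first layer can rescale the input.

\section{Memorization Using $O(\sqrt N)$ Parameters}\label{sec:main}

Our main result is the following.

\begin{theorem}\label{thm:main}
Every admissible dataset is memorized by a ReLU network of width $2$ and depth
\[
O\left(\min\left\{N,\ \sqrt{N\log C}+\log R\right\}\right).
\]
It is also memorized by a ReLU network of width $2$ with $O\left(\min\{N,\ d+\sqrt{N\log C}+\log R\}\right)$ parameters.
\end{theorem}

\begin{remark}[Width]
A network of width $1$ computes a monotone function of a linear form, so it cannot give the labels $1,2,1$ to three collinear points. Hence the width is optimal. It was conjectured in \cite[Sec.~3]{vys} that the width $12$ used there can be lowered to $3$.
\end{remark}

\begin{remark}[Regression]
Discretizing the labels as in \cite{park,vys}, we can fit targets in $[0,1]$ to accuracy $\epsilon\le1/2$ with $O(d+\sqrt{N\log(1/\epsilon)}+\log R)$ parameters.
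\end{remark}

\subsection{Proof Intuition}
We outline the construction for $C\le N$. The complete proof is in \appref{app:main}.

Suppose that $z_1,\dots,z_n$ are independent and uniform modulo $1$, and that each is assigned a target interval of length about $1/C$. A fixed integer $k$ puts every $\fr{kz_i}$ in its target with probability $C^{-O(n)}$. A second-moment argument shows that, with high probability, some $k$ with $O(n\log C)$ bits does so. Multiplying by $k$ takes one weight, and reducing modulo $1$ takes depth $O(n\log C)$. So one weight can hold $n$ labels, provided that the inputs look random. We take $n\approx\sqrt{N/\log C}$ and proceed in four stages.

\textbf{Stage I:} We project the inputs to a line and hash them to $1$-separated points $x_i\in[1,9N^2]$. This takes depth $O(\log(NR))$, and it is the only stage that depends on $d$ or $R$.

\textbf{Stage II:} We map $x_i$ to $z_i=g_i+\sum_t\tau_t(h_t(x_i))$. Here the $g_i$ are well separated, the $h_t$ are hash functions, and the $\tau_t$ are tables of random numbers. The table sizes decrease geometrically, and sum to $O(n)$. We cut the sorted points into $O(N/n)$ blocks of size at most $n$. Each block can be ordered so that every point reads a table entry that no earlier point reads. Within a block, the $z_i$ are therefore independent modulo $1$.

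\textbf{Stage III:} A piecewise linear map with $O(N/n)$ pieces applies to each block its own multiplier $k$. One reduction modulo $1$, shared by all blocks, then sends every point to its target. The depth is $O(N/n+n\log C)=O(\sqrt{N\log C})$.

\textbf{Stage IV:} We collapse each target interval to its exact label.

Width $2$ leaves no room for a copy of the input, which affects two of the stages. In Stage II we choose the hash functions so that each can be computed from the remainder left by the previous one. In Stage IV we lay out the targets on $\sqrt C$ parallel segments in the plane and collapse one target on every segment at once, which takes depth $O(\sqrt C)$ in total.

\section{On the Optimal Number of Parameters}\label{sec:lower}

Let $W^*$ be the least $W$ such that every admissible dataset is memorized by some ReLU network with at most $W$ parameters. The architecture may depend on the dataset, and the weights may be arbitrary reals. Every term in \thmref{thm:main} turns out to be necessary.

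\begin{theorem}\label{thm:lower}
If at least one admissible dataset exists, then
\[
W^*=\Theta\left(\min\left\{N,\ d+\sqrt{N\log C}+\log R\right\}\right).
\]
\end{theorem}

For fixed $d$ and $C$ there are thus three regimes. The cost is $\Theta(\sqrt N)$ for $\log R\le\sqrt N$, it is $\Theta(\log R)$ for $\sqrt N\le\log R\le N$, and it is $\Theta(N)$ beyond that. The last regime is due to Siegel \cite{siegel}.

The \emph{trace} of a network $F$ on $X\subset\reals^d$ is the set of pairs $(\bx,y)\in X\times[C]$ with $F(\bx)=y$. The following estimate is proved in \appref{app:lower} by the methods of \cite{gj,bhlm}.

\begin{lemma}\label{lem:count}
On a set of $m\ge2$ points, the networks with at most $W$ parameters have at most $2^{O(W^2+W\log(mCd))}$ distinct traces. Those that also have depth at most $L$ have at most $2^{O(WL\log(mW)+W\log(Cd))}$ distinct traces.
\end{lemma}

\begin{proof}[Proof of \thmref{thm:lower}]
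The upper bound is \thmref{thm:main}. For the lower bound write $W=W^*\ge1$. We may assume that $W<N-1$. We show that either $W=\Omega(N)$, or each of $d$, $\sqrt{N\log C}$ and $\log R$ is $O(W)$.

\emph{Dimension.} If $d<\sqrt{2N}$, then $d=O(\sqrt{N\log C})$ and the next step covers this term. Otherwise, list the points $\mathbf 0$, then $r\be_1,\dots,r\be_d$, and then $-r(\be_j+\be_k)/\sqrt2$ for $j<k$. These are $1+d(d+1)/2\ge N$ points of norm at most $r$, and they are $r$-separated. Take the first $N$ of them, and give $\mathbf 0$ the label $1$ and the others the label $2$. A memorizing network must use each of the first $\min\{d,N-1\}$ coordinates, so $W\ge d$. In both cases $d\le N$.

\emph{Labels.} The $C^N$ labelings of one admissible set of inputs require distinct traces. By \lemref{lem:count},
\[
N\log C=O(W^2+W\log N+W\log C).
\]
If the last term is the largest, then $W=\Omega(N)$. Otherwise $W=\Omega(\sqrt{N\log C})$, since $\log N=O(\sqrt N)$.

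\emph{Separation.} Here we follow \cite{siegel}, and use only the labels $1$ and $2$. Let $G=\lfloor r/\delta\rfloor$. If $G<N$, then $\log R=O(\sqrt N)$ and we are done, so assume $G\ge N$. Let $X$ consist of the points $(-r+j\delta)\be_1$ for $0\le j<2G$, grouped into $G$ consecutive pairs. A network \emph{fits} a pair if its values on it are $1$ and $2$, in this order. Any $k=\lfloor N/2\rfloor$ pairs can be completed to an admissible set, so some network with at most $W$ parameters fits them all.

Such a network has at most $W$ hidden neurons that are not identically zero. On a line, the points with a given activation pattern form an interval, on which the network is affine. There are at most $2^W$ such intervals. Each contains at most one fitted pair, and fewer than $2^W$ pairs are split between intervals. Hence a network fits at most $H=2^{W+1}$ pairs.

If $H>\sqrt G$, then $W=\Omega(\log R)$. Otherwise $W\le\log G$, and \lemref{lem:count} with $C=2$ bounds the number of traces on $X$ by $2^{O(W\log G)}$. The trace determines which pairs are fitted, so
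\[
\binom Gk\le 2^{O(W\log G)}\binom Hk\le 2^{O(W\log G)}\,G^{-k/2}\binom Gk .
\]
This gives $W=\Omega(k)=\Omega(N)$.
\end{proof}

\section{Limiting the Depth}\label{sec:depth}

The construction consists of univariate piecewise linear maps, which a wider network computes in fewer layers. This gives the following trade-off, proved in \appref{app:depth}.

\begin{theorem}\label{thm:depth}
Let $w\ge2$ and $L\ge1$ be integers with
\[
L\log w\ge\log(NRC)\qquad\text{and}\qquad w^2L^2\log w\ge N\log C .
\]
Then every admissible dataset is memorized by a ReLU network of width $O(w)$ and depth $O(L)$, with $O(d+w^2L)$ parameters.
\end{theorem}

For a lower bound, suppose that admissible datasets exist and that depth $L$ and $W$ parameters suffice for all of them. If $W<N-1$, then $d\le N$ as above, and \lemref{lem:count} gives $N\log C=O(WL\log N+W\log C)$. Together with \thmref{thm:lower}, this yields
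\begin{equation}\label{eq:depthlower}
W=\Omega\left(\min\left\{N,\ d+\frac{N\log C}{L\log N}\right\}\right).
\end{equation}

Now assume that $d\le N$, that $R,C\le N^a$ and that $L\le N^{1/2-\epsilon}$, and let constants depend on $a,\epsilon>0$. Take the least $w\ge2$ that satisfies the second condition of \thmref{thm:depth}. Then $w^2L^2\log w=O(N\log C)$. Also $w^3\ge N^{2\epsilon}$, so $\log w=\Omega(\log N)$, and the first condition holds after multiplying $L$ by a constant. We obtain depth $O(L)$ and $O(d+N\log C/(L\log N))$ parameters, matching \eqref{eq:depthlower}. In particular, for binary labels and fixed $d$, networks of sufficiently large constant depth need $\Theta(N/\log N)$ parameters.

\section{Bit Complexity -- Matching Bounds}\label{sec:bits}

Shorter blocks lead to smaller multipliers. This removes the logarithmic gap in the trade-off between size and precision from \cite[Sec.~6]{vys}, except at very low precision.

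\begin{theorem}\label{thm:bits}
Suppose that $\log^2N+\log(dRC)\le B\le\sqrt{N\log C}$. Then every admissible dataset is memorized by a ReLU network of width $2$, depth $O(N\log C/B)$ and bit complexity $O(B)$. Conversely, networks of bit complexity $O(B)$ need $\Omega(N\log C/B)$ parameters to realize all labelings of any given $N$ points.
\end{theorem}

\begin{proof}
For the upper bound, apply \thmref{thm:general} with $n=\lfloor B/\log C\rfloor$, and note that $\log R\le B\le N\log C/B$. For the lower bound we may assume that the number of parameters is $W\le N\log C$, so that $\log(W+d+2)=O(B)$. There are $(W+d+2)^{O(W)}$ architectures (see \appref{app:lower}), each with $2^{O(WB)}$ choices of weights. Hence $C^N\le2^{O(WB)}$. This is the counting argument of \cite[Thm.~6.1]{vys}.
\end{proof}

\section{Conclusions}

The worst-case number of parameters for memorizing separated data is now known up to universal constants, jointly in the number of samples, the number of labels, the dimension and the separation. Two neurons per layer are enough to attain it.

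Two ranges remain open for restricted networks. To state them, fix $d$ and $C$ and let $R$ be polynomial in $N$. When $L=N^{1/2-o(1)}$ but $L=o(\sqrt N)$, our upper bound is $O(N/(L\log(N/L^2)))$ and our lower bounds do not match it. A gap of the same kind appears in the VC-dimension bounds of \cite{bhlm}. In addition, \thmref{thm:bits} does not cover weights with $o(\log^2N)$ bits. Finally, our multipliers come from an existence argument, and we do not know whether a width-$2$ network of optimal size can be found in polynomial time.

\appendix

\section{Proofs from \secref{sec:main}}\label{app:main}

We prove a version of \thmref{thm:main} in which the block length is free and the bit complexity is tracked.

\begin{theorem}\label{thm:general}
For every $n\in[N]$, every admissible dataset is memorized by a network of width $2$, depth $O(N/n+n\log C+\log R)$ and bit complexity $O(n\log C+\log^2N+\log(dR))$.
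\end{theorem}

The basic component is the following. A \emph{ramp} with $m$ pieces has knots $a_1<\dots<a_{m+1}$, slopes $\alpha_1,\dots,\alpha_m>0$ and a gap $\rho>0$. It is the function
\[
f(z)=\alpha_k(z-a_k)\qquad\text{for } z\in[a_k,\ a_{k+1}-\rho]\cap[0,\infty),\quad k\in[m],
\]
and it is undefined elsewhere. We list only the first $m$ knots. The last one is the least integer that exceeds $a_m$ and all relevant inputs by at least $\rho$.

Three auxiliary lemmas are proved independently in \appref{app:aux}. At width $2$, a ramp takes depth $O(m)$ (\lemref{lem:ramp}), and the fractional part of a number below $2^k$ takes depth $O(k)$ (\lemref{lem:frac}). \lemref{lem:hash} supplies the hash functions. Throughout, we set
\[
\gamma:=\frac1{32N}.
\]

\subsection{Stage I: Projecting onto a short interval}

\begin{lemma}\label{lem:stage1}
There is a network $F_1$ of width $2$, depth $O(\log(NR))$ and bit complexity $O(\log(dNR))$ such that the numbers $x_i:=F_1(\bx_i)$ are $1$-separated and lie in $[1,9N^2]$. Its first hidden layer has one neuron.
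\end{lemma}

\begin{proof}
Let $\bu$ be a standard Gaussian vector in $\reals^d$. For $i\ne j$, the event $|\bu^\top(\bx_i-\bx_j)|<\delta/N^2$ has probability less than $1/N^2$. By Markov's inequality, $|\bu^\top\bx_i|>2Nr$ has probability at most $1/(4N^2)$, and $\norm{\bu}^2>4d$ has probability at most $1/4$. These probabilities sum to less than $1$, so we can fix $\bu$ for which none of the events occurs.

Round the coordinates of $(2N^2/\delta)\bu$ to multiples of $1/\lceil2dr\rceil$, and call the result $\tilde\bu$. Rounding changes the inner product with each $\bx_i$ by at most $1/2$. Hence the numbers
\[
p_i:=\tilde\bu^\top\bx_i+\lceil2N^3R\rceil+2
\]
are $1$-separated and lie in $[1,5N^3R]$. One neuron of bit complexity $O(\log(dNR))$ computes them.

Apply \lemref{lem:hash} to the $p_i$, with $A=1$, $m=8N^2$ and $E$ the set of all pairs. We get a rational $\theta\in[1,3]$ of bit complexity $O(\log(NR))$ such that the numbers $x_i:=1+m\fr{\theta p_i}$ are $1$-separated and $\fr{\theta p_i}\le1-\gamma/m$. By \lemref{lem:frac}, they are computed from the $p_i$ with depth and bit complexity $O(\log(NR))$.
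\end{proof}

\subsection{Stage II: Making the points in each block independent}

Let $n=9^{T-1}\le N$ for an integer $T\ge1$. For $t\in[T]$, put $n_t:=9^{T-t}$ and $m_t:=1296\,n_t$, so that $\sum_tm_t=O(n)$. Given reals $\theta_t$ and tables $\tau_t:\{0,\dots,m_t-1\}\to[0,1]$, define
\begin{equation}\label{eq:hv}
h_t(x):=\lfloor m_t\fr{\theta_tx}\rfloor,\qquad v_i:=\sum_{t=1}^T\tau_t(h_t(x_i)).
\end{equation}
We first choose the hash functions and the blocks. Some freedom is left in each $\theta_t$, and it will be used to obtain width $2$.

\begin{lemma}\label{lem:blocks}
Fix a linear order on $[N]$ and numbers $A_1,\dots,A_T\ge1$. For $t=1,\dots,T$ in turn, there is $\theta_t^*\in[A_t,A_t+1]$, depending on $\theta_1,\dots,\theta_{t-1}$, such that if each $\theta_t$ is chosen with
\begin{equation}\label{eq:freedom}
0\le\theta_t-\theta_t^*\le\frac{\gamma}{9N^2m_t},
\end{equation}
then the following hold.
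\begin{enumerate}
\item $\dz{m_t\theta_tx_i}\ge\gamma$ for all $t$ and $i$.
\item $[N]$ splits into at most $3N/n$ blocks, each made of at most $n$ indices that are consecutive in the given order, with this property: if all table entries are independent and uniform on $[0,1)$, then within each block the $\fr{v_i}$ are independent and uniform on $[0,1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We construct sets $[N]=S_1\supseteq S_2\supseteq\cdots$ and place cuts in the ordered set $[N]$. At step $t$, go through $S_t$ in order and place a cut immediately after every $n_t$-th element. Let $E_t$ be the set of pairs in $S_t$ that are not separated by a cut from this step. Then $|E_t|\le|S_t|(n_t-1)/2$. Take $\theta_t^*$ from \lemref{lem:hash} with $E=E_t$, $m=m_t$, $A=A_t$ and $M=9N^2$. This gives the first claim.

Once $\theta_t$ is chosen, let $S_{t+1}$ be the union of the pairs $\{i,j\}\in E_t$ with $h_t(x_i)=h_t(x_j)$. Such a pair satisfies $\dz{\theta_t(x_i-x_j)}\le1/m_t$. Therefore
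\[
|S_{t+1}|\le2\cdot\frac{16|E_t|}{m_t}\le\frac{|S_t|}{81}.
\]
Since $n_T=1$, both $E_T$ and $S_{T+1}$ are empty.

The blocks are the non-empty intervals determined by the cuts of all steps together. The first step ensures that they have size at most $n$. Their number is at most
\[
1+\sum_{t=1}^T\frac{|S_t|}{n_t}\le1+\frac Nn\sum_{t\ge1}9^{-(t-1)}\le\frac{3N}n .
\]

Let $t(i)$ be the largest $t$ with $i\in S_t$, and list the indices of a block by non-increasing $t(i)$. Suppose that $j$ precedes $i$ in this list, and let $t=t(i)$. Both indices lie in $S_t$ and in the same block, so $\{i,j\}\in E_t$. Since $i\notin S_{t+1}$, we have $h_t(x_j)\ne h_t(x_i)$. Thus the entry $\tau_t(h_t(x_i))$ occurs exactly once in $v_i$ and in no earlier $v_j$. Conditioned on all other entries, $\fr{v_i}$ is uniform and the earlier $v_j$ are fixed. The second claim follows.
\end{proof}

\begin{lemma}\label{lem:stage2}
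One can choose an order on $[N]$, numbers $\theta_1,\dots,\theta_T$ as in \lemref{lem:blocks}, and numbers $0\le g_i\le2^{O(\sqrt n\log N)}$ that are $(T+2)$-separated and increase along the order, so that the following holds. For all tables with entries in $[0,1]$ of bit complexity at most $B$, there is a network $F_2$ of width $2$, depth $O(n+\sqrt n\log N)$ and bit complexity $O(B+\sqrt n\log N)$ with $F_2(x_i)=g_i+v_i$ for all $i$.
\end{lemma}

\begin{proof}
\emph{Choice of the order.} Let $A_T=2^{32}N^5$ and $A_{t-1}=A_t^3$ for $t\in[T]$. Since $3^T=3\sqrt n$, we have $\log A_0=O(\sqrt n\log N)$. Let $m_0=8N^2$. By \lemref{lem:hash}, applied to all pairs, there is a rational $\theta_0\in[A_0,A_0+2]$ of bit complexity $O(\log A_0)$ such that the numbers $m_0\fr{\theta_0x_i}$ are $1$-separated and $\dz{m_0\theta_0x_i}\ge\gamma$. Define $h_0$ as in \eqref{eq:hv}, and put
\[
\eta:=\frac{\gamma}{4Tm_0\theta_0},\qquad g_i:=\frac{\fr{\theta_0x_i}}{\theta_0\eta}=\frac{4T}{\gamma}\,m_0\fr{\theta_0x_i}.
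\]
The $g_i$ have the required size and separation. We order $[N]$ by their values.

\emph{Choice of the hash functions.} Run \lemref{lem:blocks} with $A_1,\dots,A_T$, choosing at step $t$
\[
Q_t:=\left\lfloor\frac{\theta_{t-1}}{m_t\theta_t^*}\right\rfloor,\qquad\theta_t:=\frac{\theta_{t-1}}{m_tQ_t}.
\]
Inductively $\theta_{t-1}\ge A_t^3$, and $\theta_t^*\le2A_t$, so $Q_t\ge A_t^2/(4m_t)\ge1$. Hence
\[
0\le\theta_t-\theta_t^*\le\frac{\theta_t^*}{Q_t}\le\frac{8m_t}{A_t}.
\]
This implies \eqref{eq:freedom}, because $m_t\le1296N$ and so $2304N^3m_t^2\le2^{32}N^5\le A_t$.

\emph{The network.} Fix $x=x_i$. For $0\le t\le T$, let
\[
x^{(t)}:=x+\eta\sum_{s=t+1}^T\tau_s(h_s(x)),
\]
so that $x^{(T)}=x$ and $x^{(0)}=x+\eta v_i$. The network computes $\fr{\theta_tx^{(t)}}$ for $t=T,T-1,\dots,0$.

Since $m_t\theta_t\le m_0\theta_0$, we have $0\le m_t\theta_t(x^{(t)}-x)\le\gamma/4$. Together with $\dz{m_t\theta_tx}\ge\gamma$, this gives
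\begin{equation}\label{eq:stable}
m_t\fr{\theta_tx^{(t)}}=m_t\fr{\theta_tx}+m_t\theta_t(x^{(t)}-x)\in\left[h_t(x),\ h_t(x)+1-\tfrac{3\gamma}4\right].
\end{equation}
In particular $\fr{\theta_tx^{(t)}}\le1-\gamma/(2m_t)$, which is the margin needed in \lemref{lem:frac}. That lemma computes the first value $\fr{\theta_Tx}$ in depth $O(\log N)$.

Given $\fr{\theta_tx^{(t)}}$ with $t\ge1$, multiply it by $m_t$ and apply the ramp with slopes $1$, gap $\gamma/2$ and knots
\[
j-m_t\theta_t\eta\,\tau_t(j)\ \in\ \left[j-\tfrac\gamma4,\ j\right],\qquad j=0,\dots,m_t-1 .
\]
By \eqref{eq:stable}, the input lies in the piece with $j=h_t(x)$. The output is
\[
m_t\fr{\theta_tx^{(t)}}-h_t(x)+m_t\theta_t\eta\,\tau_t(h_t(x)).
\]
It lies in $[0,1)$ and is congruent to $m_t\theta_tx^{(t-1)}$ modulo $1$. Multiply it by the integer $Q_t$ and take the fractional part. Since $Q_tm_t\theta_t=\theta_{t-1}$, the result is $\fr{\theta_{t-1}x^{(t-1)}}$. This step has depth $O(m_t+\log Q_t)$.

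At the end, \eqref{eq:stable} shows that we hold $\fr{\theta_0x}+\theta_0\eta v_i$. Dividing by $\theta_0\eta$ gives $g_i+v_i$. As $\prod_tQ_t\le\theta_0$, the total depth is $O(n+\log A_0)$. Each $\theta_t$ equals $\theta_0$ divided by an integer not exceeding $\theta_0$, so the bit complexity is $O(B+\log A_0)$.
\end{proof}

\subsection{Stage III: One multiplier for each block}

The next lemma is a quantitative version of Kronecker's theorem for random points. Its proof is a second-moment argument of a kind that is standard in metric Diophantine approximation.

\begin{lemma}\label{lem:kronecker}
Let $n\ge1$ and $\mu,\epsilon\in(0,1/2]$. There is an integer $K$ with $\log K=O(n\log(1/\mu)+\log(1/\epsilon))$ and the following property. Let $I_1,\dots,I_n\subset[0,1)$ be intervals of length $\mu$, and let $\omega_1,\dots,\omega_n$ be independent and uniform on $[0,1)$. Then with probability at least $1-\epsilon$, some $k\in[K]$ satisfies $\fr{k\omega_i}\in I_i$ for all $i$.
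\end{lemma}

\begin{proof}
Let $s=\lceil2n\mu^{-n}/\epsilon\rceil$, and let $P$ consist of the $s$-th through $(2s-1)$-th primes. They are all at least $s$, and by Chebyshev's estimate the largest is $K=O(s^2)$. Let $Z$ count the $k\in P$ that have the required property. Each $\fr{k\omega_i}$ is uniform, so $\E Z=s\mu^n$.

Let $\phi$ be the $1$-periodic extension of the indicator of $I_i$. Its Fourier coefficients satisfy $\hat\phi(0)=\mu$ and $|\hat\phi(j)|\le1/(\pi|j|)$ for $j\ne0$. For distinct $k,k'\in P$, the frequencies common to $\phi(k\omega)$ and $\phi(k'\omega)$ are multiples of $kk'$. By Parseval's identity,
\[
\E[\phi(k\omega_i)\phi(k'\omega_i)]=\sum_{j\in\mathbb Z}\hat\phi(jk')\overline{\hat\phi(jk)}\le\mu^2+\sum_{j\ne0}\frac1{\pi^2j^2kk'}\le\mu^2+\frac1{3s^2}.
\]
Independence of the $\omega_i$ now gives $\E Z^2\le s\mu^n+s^2(\mu^2+1/(3s^2))^n$. Using Chebyshev's inequality and $s\mu\ge s\mu^n\ge2n/\epsilon$, we get
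\[
\Pr[Z=0]\le\frac{\E Z^2}{(\E Z)^2}-1\le\frac1{s\mu^n}+\left(1+\frac1{3s^2\mu^2}\right)^n-1\le\frac\epsilon2+e^{\epsilon/12}-1\le\epsilon .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:stage3}
Take an order, hash functions and blocks as in \lemref{lem:blocks}. Let $g_i\ge0$ be $(T+2)$-separated numbers that increase along the order. Let $D\ge2$ be an integer, and let $c_1,\dots,c_N\in\{0,\dots,D-1\}$. Then there are tables with entries in $[0,1]$, and a ramp $f$ with at most $3N/n$ pieces, such that
\[
D\fr{f(g_i+v_i)}\in\left[c_i,\ c_i+\tfrac12\right]\qquad\text{for all }i .
\]
The ramp has gap $1$, integer slopes, and knots among the $\lfloor g_i\rfloor$. The slopes and the table entries have bit complexity $O(n\log D+\log N)$.
\end{lemma}

\begin{proof}
Draw the table entries independently and uniformly from $[0,1)$. The $g_i$ are fixed, so within each block the numbers $\omega_i=\fr{g_i+v_i}$ are independent and uniform. Apply \lemref{lem:kronecker} to each block, with $I_i=[c_i/D,(c_i+1/4)/D]$ and $\epsilon=1/(2N)$. There are at most $N$ blocks, so for some choice of tables every block has a suitable multiplier. All these multipliers are bounded by an integer $K$ with $\log K=O(n\log D+\log N)$.

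Round every entry up to a multiple of $1/(4DKT)$. If $k$ is the multiplier of the block of $i$, then $k(g_i+v_i)$ increases by at most $1/(4D)$. After rounding we therefore have $D\fr{k(g_i+v_i)}\in[c_i,c_i+1/2]$.

The ramp has one piece for each block. Its slope is the multiplier of the block, and its knot is $\lfloor g_j\rfloor$, where $j$ is the first index of the block. If $i$ lies in an earlier block, then $g_i+v_i\le g_i+T\le\lfloor g_j\rfloor-1$. Hence every point lies in the piece of its own block. Since knots and slopes are integers, $f(g_i+v_i)$ is congruent to $k(g_i+v_i)$ modulo $1$.
\end{proof}

\subsection{Stage IV: Recovering the exact label}

\begin{lemma}\label{lem:stage4}
For every integer $q\ge2$ there are a bijection $\psi:\{0,\dots,q^2-1\}\to[q^2]$ and a network $F_4$ of width $2$, depth $O(q)$ and bit complexity $O(\log q)$, such that $F_4$ equals $\psi(c)$ on $[c,c+1/2]$ for every $c$.
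\end{lemma}

\begin{proof}
Write $c=jq+b$ with $0\le j,b<q$, and let $z\in[c,c+1/2]$. Let $f$ be the ramp with knots $0,q,\dots,(q-1)q$, slopes $1$ and gap $1/2$. By \lemref{lem:ramp}, both
\[
\xi:=\frac{z-f(z)}q=j\qquad\text{and}\qquad\zeta:=f(z)\in\left[b,\ b+\tfrac12\right]
\]
are affine functions of one hidden layer of width $2$. For $s=0,\dots,q-1$ in turn, perform two updates:
\begin{enumerate}
\item Replace $\zeta$ by $\max\{\zeta,s+1/2\}$, keeping $\xi$ fixed.
\item Replace $\zeta$ by $\max\{\zeta,s+1\}$, and increase $\xi$ so that $\xi-2q\zeta$ stays fixed.
\end{enumerate}
At all times $\xi\ge0$ and $\zeta\le q$. The first update uses the neurons $\sigma(\xi)$ and $\sigma(\zeta-s-1/2)$. The second uses $\sigma(\xi-2q\zeta+2q^2)$ and $\sigma(\zeta-s-1)$. In both cases the first neuron acts as the identity, so the new pair $(\xi,\zeta)$ is an affine function of the two neurons.

For $s<b$ nothing changes. For each $s\ge b$, the first update sets $\zeta=s+1/2$, and the second sets $\zeta=s+1$ and adds $q$ to $\xi$. At the end $\xi=j+q(q-b)$. We output $\xi-q+1$, which equals $\psi(c):=1+j+q(q-1-b)$.
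\end{proof}

When $C>N$, the depth $O(\sqrt C)$ may be too large. We then compute the index $i$ first and look up its label, using a width-$2$ form of bit extraction \cite{bmm,bhlm}.

\begin{lemma}\label{lem:lookup}
For every $n\in[N]$ there is a network of width $2$, depth $O(N/n+n\log C)$ and bit complexity $O(n\log C+\log N)$ that maps each $i\in[N]$ to $y_i$.
\end{lemma}

\begin{proof}
Let $m=\lceil N/n\rceil$, and set $y_i=1$ for $N<i\le mn$. Write $i-1=jm+b$ with $0\le j<n$ and $0\le b<m$. Put
\[
G=C+2,\qquad\Gamma=2G^n,\qquad s_b=\sum_{\ell=0}^{n-1}y_{\ell m+b+1}G^\ell .
\]
The ramp with knots $jm-G^{n-j}/\Gamma$ for $0\le j<n$, slopes $\Gamma$ and gap $1/2$ maps $i-1$ to $b\Gamma+G^{n-j}$. The ramp with knots $b\Gamma$ for $0\le b<m$, slopes $s_b$ and gap $1$ maps this to $s_bG^{n-j}<G^{2n}$.

All base-$G$ digits of $s_b$ are at most $G-2$. Hence the remainder of $s_bG^{n-j}$ modulo $G^n-1$ is the cyclic shift $\sum_\ell y_{\ell m+b+1}G^{(\ell-j)\bmod n}$. The remainder of this number modulo $G$ is $y_i$. The remainder of an integer $z$ modulo $a$ is $a\fr{z/a}$, and $\fr{z/a}\le1-1/a$. So \lemref{lem:frac} computes both remainders with depth and bit complexity $O(n\log C)$.
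\end{proof}

\subsection{Proofs of \thmref{thm:general} and \thmref{thm:main}}

\begin{proof}[Proof of \thmref{thm:general}]
Rounding $n$ down to a power of $9$ affects only the constants. Suppose first that $C\le N$. Let $q=\lceil\sqrt C\rceil$ and $D=q^2$. Take $F_4$ and $\psi$ from \lemref{lem:stage4}, and let $c_i=\psi^{-1}(y_i)$.

Take $F_1$ from \lemref{lem:stage1}, and the order, the hash functions and the $g_i$ from \lemref{lem:stage2}. \lemref{lem:stage3} then provides tables and a ramp $f$. Let $F_2$ be the network of \lemref{lem:stage2} for these tables. The numbers $f(g_i+v_i)$ are at most $2^{O(n\log C+\sqrt n\log N)}$, and their fractional parts are at most $1-1/(2D)$. By Lemmas~\ref{lem:ramp} and~\ref{lem:frac}, a network $F_3$ of width $2$ computes $D\fr{f(z)}$ at the points $z=g_i+v_i$. Hence $F_3\circ F_2\circ F_1$ maps $\bx_i$ into $[c_i,c_i+1/2]$, and $F=F_4\circ F_3\circ F_2\circ F_1$ maps $\bx_i$ to $y_i$. The costs are as follows.
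\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lll}
\hline
 & Depth & Bit complexity\\
\hline
$F_1$ & $O(\log(NR))$ & $O(\log(dNR))$\\
$F_2$ & $O(n+\sqrt n\log N)$ & $O(n\log C+\sqrt n\log N)$\\
$F_3$ & $O(N/n+n\log C+\sqrt n\log N)$ & $O(n\log C+\sqrt n\log N)$\\
$F_4$ & $O(\sqrt C)$ & $O(\log C)$\\
\hline
\end{tabular}
\end{center}
The claimed bounds follow from $\sqrt n\log N\le n+\log^2N$ and $\log^2N+\sqrt C=O(\sqrt N)=O(N/n+n)$.

If $C>N$, apply the case just proved to the samples $(\bx_i,i)$, which have $N<C$ labels, and compose the result with \lemref{lem:lookup}.
\end{proof}

\begin{proof}[Proof of \thmref{thm:main}]
If $\log C\le N$, apply \thmref{thm:general} with $n=\lceil\sqrt{N/\log C}\rceil$. The depth is $O(\sqrt{N\log C}+\log R)$, so there are $O(d+\sqrt{N\log C}+\log R)$ parameters. If $\log C>N$, both minima in the theorem equal $N$.

It remains to give, for every $C$, a width-$2$ network whose depth and number of parameters are $O(N)$. Some set of at most $N-1$ coordinates distinguishes the inputs: keep adding a coordinate that increases the number of distinct restrictions. A generic linear form in these coordinates, plus a bias, maps the inputs to distinct positive numbers. After reindexing, call them $p_1<\dots<p_N$. For large $\alpha$, the ramp with knots $p_i-y_i/\alpha$, slopes $\alpha$ and gap $1/\alpha$ maps $p_i$ to $y_i$. Now apply \lemref{lem:ramp}.
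\end{proof}

\subsection{Auxiliary Lemmas}\label{app:aux}

\begin{lemma}\label{lem:ramp}
A ramp $f$ with $m$ pieces is computed on its domain by a network of width $2$ and depth $O(m)$. If $m\ge2$, both $z$ and $f(z)$ are affine functions of the last hidden layer. If the knots, slopes and gap have bit complexity at most $B$, then the network has bit complexity $O(B)$.
\end{lemma}

\begin{proof}
Let $\Lambda=(a_{m+1}-a_1)\max_k\alpha_k/\rho$, so that $0\le f\le\Lambda\rho$. Define $f_1(z)=\alpha_1(z-a_1)$ and
\[
f_{k+1}(z)=\max\Big\{\min\big\{f_k(z),\ \Lambda(a_{k+1}-z)\big\},\ \alpha_{k+1}(z-a_{k+1})\Big\}.
\]
Suppose that $f_k=f$ on the first $k$ pieces. There we have $\Lambda(a_{k+1}-z)\ge\Lambda\rho\ge f_k(z)\ge0\ge\alpha_{k+1}(z-a_{k+1})$, so $f_{k+1}=f_k$. On piece $k+1$ the inner minimum is non-positive, so $f_{k+1}(z)=\alpha_{k+1}(z-a_{k+1})$. By induction, $f_m=f$ on the whole domain.

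Suppose that $z\ge0$ and a value $g$ are affine functions of the current layer, and let $\ell$ be affine. Then
\[
\max\{g,\ell(z)\}=\ell(z)+\sigma(g-\ell(z)),\qquad\min\{g,\ell(z)\}=\ell(z)-\sigma(\ell(z)-g).
\]
So each of the $2(m-1)$ operations takes one layer, with neurons $\sigma(z)$ and $\sigma(\pm(g-\ell(z)))$. Up to sign, every weight is $0$, $1$, a coefficient of one of the affine functions above, or a difference of two such coefficients. This gives the bound on the bit complexity.
\end{proof}

\begin{lemma}\label{lem:frac}
Let $q\ge2$ and $k\ge1$ be integers, and let $\rho\in(0,1/2]$. On the set of $z\in[0,q^k)$ with $\fr z\le1-\rho$, the map $z\mapsto\fr z$ is a composition of $k$ ramps with $q$ pieces each. For $q=2$, it is computed with width $2$, depth $O(k)$ and bit complexity $O(k+\log(1/\rho))$.
\end{lemma}

\begin{proof}
Round $\rho$ down to a power of $2$. For $s=k-1,\dots,0$, apply the ramp with knots $0,q^s,\dots,(q-1)q^s$, slopes $1$ and gap $\rho$. It reduces a number in $[0,q^{s+1})$ modulo $q^s$ and preserves its fractional part. The last assertion follows from \lemref{lem:ramp}.
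\end{proof}

\begin{lemma}\label{lem:hash}
Let $x_1,\dots,x_N\in[1,M]$ be $1$-separated, let $E$ be a set of unordered pairs of distinct indices, let $m\ge1$ be an integer, and let $A\ge1$. There is $\theta^*\in[A,A+1]$ such that every $\theta$ with $|\theta-\theta^*|\le\gamma/(mM)$ satisfies:
\begin{enumerate}
\item $\dz{m\theta x_i}\ge\gamma$ for all $i$, and hence $\fr{\theta x_i}\le1-\gamma/m$.
\item At most $16|E|/m$ pairs $\{i,j\}\in E$ have $\dz{\theta(x_i-x_j)}\le1/m$.
\end{enumerate}
In particular, if $m=8N^2$ and $E$ contains all pairs, then the numbers $m\fr{\theta x_i}$ are $1$-separated.
\end{lemma}

\begin{proof}
Draw $\theta^*$ uniformly from $[A,A+1]$. If $|a|\ge1$, then $\theta^*a$ is uniform on an interval of length $|a|$, which is covered by at most $2|a|$ unit intervals. Hence $\Pr[\dz{\theta^*a}\le\epsilon]\le4\epsilon$ for every $\epsilon>0$.

It follows that $\dz{m\theta^*x_i}\le2\gamma$ holds for some $i$ with probability at most $8N\gamma=1/4$. The expected number of pairs in $E$ with $\dz{\theta^*(x_i-x_j)}\le2/m$ is at most $8|E|/m$, so this number exceeds $16|E|/m$ with probability at most $1/2$. Fix $\theta^*$ for which neither event occurs. Passing to $\theta$ changes $m\theta^*x_i$ by at most $\gamma$, and $\theta^*(x_i-x_j)$ by at most $1/m$. Both claims follow. In the special case, $16|E|/m<1$, so every pair has $|\fr{\theta x_i}-\fr{\theta x_j}|\ge\dz{\theta(x_i-x_j)}>1/m$.
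\end{proof}

\section{Proof from \secref{sec:lower}}\label{app:lower}

We use Warren's theorem \cite{warren} in the form given in \cite{gj}: if $s\ge W$, then $s$ polynomials of degree at most $\Delta\ge1$ in $W$ real variables attain at most $(8e\Delta s/W)^W$ sign vectors in $\{-,0,+\}^s$. Repeating each polynomial $W$ times shows that the bound $(8e\Delta s)^W$ holds for every $s\ge1$.

\begin{proof}[Proof of \lemref{lem:count}]
Delete every hidden neuron whose incoming weights and bias are all zero. At most $W$ hidden neurons remain. The position of a parameter is determined by its target, which is a hidden neuron or the output, and its source, which is an input, a hidden neuron or the constant $1$. So there are $(W+d+2)^{O(W)}$ architectures, a factor that both bounds absorb. Fix an architecture, and regard its parameters as $W$ real variables.

Once an input and an activation pattern are fixed, all pre-activations and the output are polynomials of degree at most $W+1$ in these variables. Collect the pre-activations and the differences between the output and each $y\in[C]$, over all $m$ inputs and all patterns. These are at most $m2^W(W+C)$ polynomials. Their signs determine the true activation pattern of every input, neuron by neuron, and then the trace. Warren's bound gives the first claim.

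If the depth is at most $L$, the hidden neurons fall into at most $L-1$ levels, each fed only by the input and earlier levels. Once the activations of the earlier levels are fixed on all $m$ inputs, those of the next level are determined by the signs of at most $mW$ polynomials. After the last level, the trace is determined by the signs of $mC$ polynomials. The number of traces is therefore at most
\[
\big(8e(W+1)mW\big)^{W(L-1)}\cdot\big(8e(W+1)mC\big)^W ,
\]
which gives the second claim.
\end{proof}

\section{Proof from \secref{sec:depth}}\label{app:depth}

We use the following known result.

\begin{lemma}[{\cite[Lemma 4.2]{yang}; see also \cite[Lemma 2.4]{yy}}]\label{lem:pwl}
Let $w,L\ge1$ be integers. Let $g:\reals\to\reals$ be continuous and piecewise linear with at most $6w^2L$ breakpoints, all in a bounded interval $J$. Then $g$ agrees on $J$ with a ReLU network of width $6w+2$ that has $2L$ hidden layers.
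\end{lemma}

A ramp with $m$ pieces extends to a continuous piecewise linear function with at most $2m$ breakpoints. So at width $O(w)$ it takes depth $O(1+m/w^2)$. Likewise, by \lemref{lem:frac} with $q=w\ge2$, the fractional part on a finite subset of $[0,Z)$ takes width $O(w)$ and depth $O(1+\log Z/\log w)$.

\begin{proof}[Proof of \thmref{thm:depth}]
Let $n=9^{T-1}$ be the largest power of $9$ not exceeding $\min\{N,\ L\log w/\log C\}$. This minimum is at least $1$ by the first assumption. The choice of $n$ and the two assumptions give
\begin{equation}\label{eq:budget}
n\log C+\log(NRC)=O(L\log w),\qquad N/n=O(w^2L).
\end{equation}

\emph{Stage I.} The map of \lemref{lem:stage1} consists of one neuron and the fractional part of a number of size $O(N^3R)$. By \eqref{eq:budget}, it takes width $O(w)$ and depth $O(L)$.

\emph{Stage II.} Order $[N]$ by the values $x_i$, and let $g_i=(T+2)x_i$. Apply \lemref{lem:blocks} with $A_t=1$ and $\theta_t=\theta_t^*$ for all $t$. Take the tables and the ramp $f$ from \lemref{lem:stage3}, with $D=C$ and $c_i=y_i-1$.

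The term $\tau_t(h_t(x_i))$ is obtained by computing $m_t\fr{\theta_tx_i}$ and applying a continuous piecewise linear function that equals $\tau_t(j)$ on $[j,j+1-\gamma]$ for each $j$. With $q=\lceil\sqrt w\rceil$, this takes width $O(q)$ and depth
\[
O\left(1+\frac{\log N}{\log w}+\frac{m_t}w\right).
\]
This is $O(L)$, because $m_t=O(n)=O(Lw)$. If $T\le q$, we compute the $T$ terms in parallel, with total width $O(q^2)=O(w)$. If $T>q$, then $w=O(\log^2N)$. The second assumption then gives $L^2=\Omega(N/\log^5N)$, so $\log^2N=O(L)$. In this case we compute the terms one after another, with total depth $O(T\log N+n/w)=O(L)$. Two extra neurons carry $x_i$ and the partial sum. In both cases we obtain $g_i+v_i$.

\emph{Stage III.} The ramp $f$ has $O(w^2L)$ pieces, and its values at the points $g_i+v_i$ are at most $2^{O(n\log C+\log N)}=w^{O(L)}$. Hence $\xi_i:=C\fr{f(g_i+v_i)}\in[y_i-1,\ y_i-1/2]$ is computed with width $O(w)$ and depth $O(L)$.

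\emph{Stage IV.} We have $y_i=1+\xi_i-\fr{\xi_i}$ and $\xi_i<C\le w^L$. With one extra neuron carrying $\xi_i$, this also takes width $O(w)$ and depth $O(L)$.

The first hidden layer has a single neuron, so the number of parameters is $O(d+w^2L)$.
\end{proof}

\end{document}
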